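# Necessary Optimality Conditions without Constraint Qualification for Forward-Backward Parabolic Equations with Coercive Flux

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

To apply a Kuhn-Tucker theorem to a control problem, one has to know that solutions of the linearized state equation are tangent to the solution set of the nonlinear one. *Staib* [18] calls this the tangential inclusion and singles it out as the difficult part of the constraint qualification. For weak solutions of a quasilinear parabolic equation, not assumed to be monotone, he proposes to deduce it from the solvability of the linearized equation.

This leaves two questions. In the energy space the state operator is only Gâteaux differentiable, which is too little for Ljusternik's theorem (Remark 3.8). Is solvability of the linearized equation nevertheless sufficient? Moreover, without monotonicity the linearized equation may be backward parabolic on part of the domain. Is its solvability needed at all?

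We answer both questions, in every space dimension, for the equation

$$y_t-\operatorname{div}G(\nabla y)=f\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1}$$

The flux $G:\mathbb R^n\to\mathbb R^n$ depends on the gradient only. We use two hypotheses.

**(A0)** (Coercivity) $G$ is continuous, $|G(p)|\le C(1+|p|)$ and $G(p)\cdot p\ge c|p|^2-C$.

**(A1)** (Differentiability) $G\in C^2$ and $|DG(p)|+(1+|p|)\,|D^2G(p)|\le C$.

The flux need not be monotone, radial or a gradient, and (1) may have infinitely many weak solutions. We show that under (A0) and (A1) *no constraint qualification is needed*.

Section 2 constructs a set-valued relaxation of $G$. Section 3 uses it to prove, under (A0) alone, a global estimate of Ljusternik type (Theorem 3.4). In particular every weak solution, however irregular, persists under perturbations of the data, with the same $L^2$-estimate as for the heat equation. Under (A0) and (A1) the tangential inclusion follows at every weak solution, in the norm of $C([0,T];L^2(\Omega))$ (Theorem 3.7).

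Section 4 treats distributed control with an arbitrary control set. The cost is the sum of an integral in the control and a term that is locally Lipschitz in $L^2$-norms of the state. Under (A0) and (A1), every pair that is optimal among those with nearby states satisfies Pontryagin's principle in normal form (Theorem 4.1). The adjoint equation always holds in the transposed sense. It holds in the usual weak sense on open sets where the linearization does not degenerate, for instance where it is uniformly definite of either sign. There the adjoint state also satisfies a second maximum principle, in which the flux takes the role of the control. Remark 4.4 collects the restrictions, and Remark 4.5 surveys earlier work.

Throughout, $\Omega\subseteq\mathbb R^n$ is open and bounded, $I=[0,T]$, $Q=\Omega\times(0,T)$, and (A0) holds. The positive constants $c,C$ may change from line to line.

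**Definition 1.1** We write $\|\cdot\|$ and $\|\cdot\|_2$ for the norms of $L^2(\Omega)$ and $L^2(Q)$, and

$$\|y\|_C=\max_{t\in I}\|y(t)\|,\qquad \|f\|_{1,2}=\int_I\|f(t)\|\,dt.$$

Distance with respect to $\|\cdot\|_C$ is denoted by $\operatorname{dist}_C$. Let $\mathcal V=L^2(I;H^1_0(\Omega))$ with norm $\|\nabla y\|_2$, and

$$W=\{\,y\in\mathcal V\mid y_t\in\mathcal V^*\,\},\qquad W_0=\{\,y\in W\mid y(0)=0\,\}.$$

For $y_0\in L^2(\Omega)$ and $f\in\mathcal V^*$, the set of all $y\in W$ satisfying (1) is denoted by $S(y_0,f)$.

**Definition 1.2** Points of $Z=\mathbb R^n\times\mathbb R^n$ are written $z=(p,\sigma)$ or $z=(p_z,\sigma_z)$, and we say that $z$ lies *over* $p$. Maps and set-valued maps are identified with their graphs. Put

$$q(z)=p\cdot\sigma .$$

The segment or line through $z,z'$ is *null* if $q(z-z')=0$. A set is *lamination convex* if it contains every null segment whose endpoints it contains. Its fibres are then convex. We write $\operatorname{lam}\Gamma$ for the smallest closed lamination convex set containing $\Gamma$.

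For each $a\in Z$ the function $q(\cdot-a)$ is affine on null lines. Hence

$$\{\,z\mid q(z-a)\ge\gamma(z)\,\}\ \text{ is closed and lamination convex for every convex }\gamma:Z\to\mathbb R. \tag{2}$$

By (A0), $G$ is contained in such a set $Z_0=\{\,z\mid q(z)\ge c_0|z|^2-C_0\,\}$ with $c_0>0$. On $Z_0$ we have $|\sigma|\le C(1+|p|)$ and

$$q(z-a)\ge c|z|^2-C(1+|a|^2)\qquad\forall\,z\in Z_0,\ a\in Z. \tag{3}$$

For a point over a line $\{p+s\xi\mid s\in\mathbb R\}$ we call $\xi\cdot\sigma$ its *level*. By (3), the levels of points of $Z_0$ tend to $\pm\infty$ as $s\to\pm\infty$.

We also recall Minty's argument. If $g$ is continuous and $q(z-a)\ge0$ for all $z\in g$, then $a\in g$: take $z$ over $p_a+s\xi$, divide by $s$ and let $s\downarrow0$. In particular the closed set

$$K=\{\,a\in Z\mid q(z-a)\ge0\ \ \forall\,z\in G\,\}$$

is contained in $G$.

## 2 The Relaxed Flux

**Lemma 2.1** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous with $g\subseteq Z_0$. Then $\operatorname{lam}g$ contains a maximal monotone set $M$ with $M(p)\neq\emptyset$ for all $p$.*

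**Proof.** Consider the closed lamination convex subsets of $\operatorname{lam}g$ whose fibres are all nonempty. The fibres are compact, so Zorn's lemma gives a minimal such set $M$.

Let $a\in M$ and $\xi\ne0$, and suppose that $\xi\cdot\sigma<\xi\cdot\sigma_a$ for all $\sigma\in M(p_a+\xi)$. Since $M$ is upper semicontinuous with convex values, its part over $\{p_a+s\xi\mid s\ge1\}$ is connected. This part therefore contains a point $z$ of level $\xi\cdot\sigma_a$. The null segment $[a,z]\subseteq M$ passes over $p_a+\xi$ at this level, a contradiction.

Thus $M\cap\{q(\cdot-a)\ge0\}$ has nonempty fibres. By (2) and minimality it equals $M$, so $M$ is monotone.

Finally let $a\in Z$ satisfy $q(z-a)\ge0$ for all $z\in M$. Taking $z$ over $p_a+s\xi$ with $s\downarrow0$, we find $\sigma\in M(p_a)$ with $\xi\cdot\sigma\ge\xi\cdot\sigma_a$. As $\xi$ is arbitrary, $a\in M$. ◇

The set $\operatorname{lam}G$ is too large for our purpose, because some of its null segments may disappear under a small change of $G$. We keep only those that persist.

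**Definition 2.2** A set $\Gamma\subseteq Z_0$ is *admissible* if $p\mapsto\Gamma(p)$ is lower semicontinuous with nonempty convex values, not necessarily closed.

Consider the part of $\Gamma$ over a line. A point of this part is a *crossing point* if the level has neither a local maximum nor a local minimum there, strict or not. A *stable segment* joins two crossing points of equal level over different points of the line. We let $\Gamma'(p)$ be the convex hull of $\Gamma(p)$ and of all $\sigma$ for which $(p,\sigma)$ lies on a stable segment. Thus $\Gamma\subseteq\Gamma'\subseteq\operatorname{lam}\Gamma$.

For admissible sets $\Gamma,\Gamma_m$ we write $\Gamma\preceq(\Gamma_m)$ if

$$\operatorname{dist}(\sigma,\Gamma_m(p_m))\to0\qquad\text{whenever }(p,\sigma)\in\Gamma\text{ and }p_m\to p.$$

We use two elementary facts about an admissible $\Gamma$ and a fixed line.

(F1) Let $J$ be an interval of the line, and let $O$ be an open convex set meeting $\Gamma(p)$ for all $p\in J$. Then $\Gamma\cap(J\times O)$ is connected, since its projection onto $J$ is open and has convex fibres.

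(F2) For all but countably many $\ell$, every point of level $\ell$ is a crossing point. Indeed, a real function on a second countable space has only countably many local extreme values.

**Lemma 2.3** *If $\Gamma\preceq(\Gamma_m)$, then $\Gamma'\preceq(\Gamma_m')$. Moreover $\Gamma'$ is admissible whenever $\Gamma$ is.*

**Proof.** Let $p_m\to p$. By convexity it suffices to approximate an inner point $(p,\sigma)$ of a stable segment. Let its level be $\ell$ and its endpoints be $(p+s^\pm\xi,\sigma^\pm)$, with $s^-<0<s^+$.

Given a small $\epsilon>0$, there is $\delta\in(0,\epsilon)$ such that for large $m$ the sets

$$E_m^\pm=\{\,(p_m+s\xi,\tilde\sigma)\in\Gamma_m\mid |s-s^\pm|<\delta,\ |\tilde\sigma-\sigma^\pm|<\epsilon\,\}$$

contain a point for every $s$ with $|s-s^\pm|<\delta$. Otherwise we could extract a sequence contradicting $\Gamma\preceq(\Gamma_m)$. By (F1) the sets $E_m^\pm$ are connected.

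Arbitrarily close to either endpoint, $\Gamma$ has points over the line with levels above $\ell$ and points with levels below $\ell$. These are limits of points of $E_m^\pm$. For large $m$ the levels attained on $E_m^+$ and on $E_m^-$ therefore both cover a neighborhood of $\ell$.

By (F2), $\Gamma_m$ has a stable segment from $E_m^-$ to $E_m^+$. Its point over $p_m$ has second component within $C\epsilon$ of $\sigma$, where $C$ depends only on the given segment. This proves the first assertion. The choice $\Gamma_m=\Gamma$ gives the lower semicontinuity of $\Gamma'$. ◇

Write $\Gamma^{(0)}=\Gamma$ and $\Gamma^{(k+1)}=(\Gamma^{(k)})'$. The *relaxed flux* and its support function are

$$\Sigma(p)=\overline{\bigcup_k G^{(k)}(p)},\qquad \mathcal H(p,\xi)=\max_{\sigma\in\Sigma(p)}\xi\cdot\sigma. \tag{4}$$

The set $\Sigma$ is admissible with compact fibres, and $\mathcal H$ is lower semicontinuous. Since $\Sigma\preceq(G^{(m)})$, Lemma 2.3 gives $\Sigma'=\Sigma$. It also gives $\Gamma'\subseteq\Sigma$ for every admissible $\Gamma\subseteq\Sigma$.

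**Lemma 2.4** *Both endpoints of the interval $\xi\cdot\Sigma(p+s\xi)$ are nondecreasing in $s$. In particular $s\mapsto\mathcal H(p+s\xi,\xi)$ is nondecreasing.*

**Proof.** Suppose that $\mathcal H(p+s_1\xi,\xi)<\mathcal H(p+s_0\xi,\xi)$ with $s_0<s_1$. By (F1), every level strictly between these numbers is attained on $\Sigma$ both for some $s<s_1$ and for some $s>s_1$. By (F2), a stable segment of such a level passes over $p+s_1\xi$. This contradicts $\Sigma'=\Sigma$. For the lower endpoint replace $\xi$ by $-\xi$. ◇

We put

$$D=\{\,p\mid\dim\Sigma(p)\ge1\,\},\qquad \Sigma^\circ(p)=\text{the relative interior of }\Sigma(p).$$

The set $D$ is open. Lemma 2.4 shows that

$$a\in\Sigma,\ p_a\notin D\quad\Longrightarrow\quad q(z-a)\ge0\ \ \forall\,z\in\Sigma,\ \text{ and so }a\in K. \tag{5}$$

By Michael's theorem [15], every point of $\Sigma$ lies on a continuous selection of $\Sigma$, and there are continuous selections $g_1,g_2,\dots$ whose values are dense in every fibre. Then $g^*=\sum_k2^{-k}g_k$ is a continuous selection of $\Sigma^\circ$. So is

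$$G_\theta=(1-\theta)G+\theta g^*\qquad(0<\theta\le1).$$

The set $\Sigma$ may have empty interior in $Z$. The next theorem shows that $\Sigma^\circ$ can nevertheless be used like an open set.

**Theorem 2.5**

*(a) The dimension of $\Sigma(p)$ is locally constant on $D$.*

*(b) Every compact subset of $\Sigma^\circ$ lying over $D$ is contained in $\operatorname{lam}G_\theta$ for all small $\theta>0$.*

*(c) If $(p,\sigma)\in\Sigma^\circ$, $p\in D$ and $\xi\ne0$, then $\mathcal H(p+\xi,\xi)>\xi\cdot\sigma$.*

**Proof.** By lower semicontinuity the condition

$$\ell\in\operatorname{int}\big(\zeta\cdot\Sigma(p)\big) \tag{6}$$

is open in $(\ell,\zeta,p)$. Fix $\ell$ and a line of direction $\zeta$. By Lemma 2.4, the points of this line that satisfy (6) form an open interval $J$.

Let $Y$ be the set of points of $\Sigma$ over $J$ with level $\ell$. They are crossing points, so $Y$ is convex. Since $J$ is open, each fibre $Y(p)$, $p\in J$, meets the relative interior of $Y$. Its affine hull is therefore the fibre of $\operatorname{aff}Y$ over $p$. Also $\dim Y(p)=\dim\Sigma(p)-1$ by (6). We conclude:

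(i) $\dim\Sigma(p)$ is constant on $J$.

(ii) If a line of $Z$ contains two points of $Y$, then each of its points $(p,\sigma)$ over $J$ satisfies $\sigma\in\operatorname{aff}\Sigma(p)$.

(a) For $p_0\in D$ choose $(\ell,\zeta)$ satisfying (6) at $p_0$. Choose $\rho>0$ such that (6) also holds at $p_1=p_0+\rho\zeta$. For $p$ near $p_0$, (6) holds at $p$ and at $p_1$ with the direction $(p_1-p)/\rho$. By (i), $\dim\Sigma(p)=\dim\Sigma(p_1)$.

(b) Let $(p,\sigma)\in\Sigma^\circ$ with $p\in D$, and let $(p_m,\sigma_m)\to(p,\sigma)$ with $\sigma_m\in\operatorname{aff}\Sigma(p_m)$. Let $\theta_m\downarrow0$. For some $k$ there is a simplex of dimension $\dim\Sigma(p)$ with vertices in $G^{(k)}(p)$ which has $\sigma$ in its relative interior.

We have $G\preceq(G_{\theta_m})$. By Lemma 2.3 the vertices are limits of points of $G_{\theta_m}^{(k)}(p_m)\subseteq\Sigma(p_m)$. By (a) these points form an affine basis of $\operatorname{aff}\Sigma(p_m)$ for large $m$, and the barycentric coordinates of $\sigma_m$ converge to those of $\sigma$. Hence

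$$(p_m,\sigma_m)\in\Sigma^\circ\cap\operatorname{lam}G_{\theta_m}\qquad\text{for large }m.$$

This gives (b) by compactness. It also gives:

(iii) Each point of $\Sigma^\circ$ over $D$ has a neighborhood in which $\sigma\in\operatorname{aff}\Sigma(p)$ implies $(p,\sigma)\in\Sigma^\circ$.

(c) Suppose that the assertion fails, and put $\ell=\xi\cdot\sigma$. By Lemma 2.4 the level attains its maximum on $\Sigma(p)$ at the relative interior point $\sigma$, so it is constant on $\Sigma(p)$. Lemma 2.4 then shows that

$$J_0=\{\,s\mid\xi\cdot\Sigma(p+s\xi)=\{\ell\}\,\}$$

is an interval containing $[0,1]$. It is closed by lower semicontinuity and bounded by (3).

We claim that $p+s\xi\notin D$ at both endpoints of $J_0$. By symmetry, suppose that this fails at the right endpoint. Move the origin of $Z$ to a point of $\Sigma^\circ$ over it. Then $\xi\cdot\Sigma(-s\xi)=\{0\}$ for small $s\ge0$.

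Let $\nu\ne0$ be parallel to $\Sigma(0)$, so that $\nu\perp\xi$. For each of the directions $\zeta=\nu,\ \nu+\xi,\ \nu-\xi$, the interval $\zeta\cdot\Sigma(0)$ is a neighborhood of $0$. By (ii), (iii) and the openness of (6), there is a ball $\mathcal U$ about the origin of $Z$ with the following property:

(iv) If a null line lies over a line in one of these three directions and contains two points of $\Sigma\cap\mathcal U$, then all its points in $\mathcal U$ belong to $\Sigma^\circ$.

The fibre $\Sigma(0)$ contains $\pm\epsilon\nu$ for some $\epsilon>0$. We approximate these two points in nearby fibres and interpolate between the approximations. For small $s>0$ this gives first $a$ and then $b$ in $\Sigma\cap\mathcal U$ with

$$a=(s\nu,\sigma_a),\quad \nu\cdot\sigma_a=0,\qquad b=(-s\xi,\sigma_b),\quad(\nu+\xi)\cdot\sigma_b=(\nu+\xi)\cdot\sigma_a.$$

Here $q(a)=q(b)=q(a-b)=0$, so $q$ vanishes on the plane spanned by $a$ and $b$.

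By (iv), applied to the line through $0,a$ and to the line through $a,b$, the points $a/2$ and $(3a+b)/4$ belong to $\Sigma^\circ$. The line through these two points lies over a line of direction $\nu-\xi$, and it contains $-b/2$. Hence $-b/2\in\Sigma^\circ$.

This point lies over $s\xi/2$ and has level $0$. By Lemma 2.4 all levels on that fibre are nonnegative. A linear function with a minimum at a relative interior point is constant, so $\xi\cdot\Sigma(s\xi/2)=\{0\}$. This contradicts the choice of the endpoint and proves the claim.

The two points of $\Sigma$ over the ends of $J_0$ therefore satisfy the inequality in (5). They are joined by a null segment, so every point of that segment satisfies it too. By Minty's argument the segment lies on every continuous selection of $\Sigma$. Thus $\Sigma(p)$ is a single point, contrary to $p\in D$. ◇

We measure the failure of the relation $\sigma=G(p)$ by the *defect*

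$$d(p,\sigma)=\sup_{\xi\in\mathbb R^n}\big[\,\xi\cdot\sigma-\mathcal H(p+\xi,\xi)\,\big]. \tag{7}$$

By (3) the supremum is attained, and only $|\xi|\le C(1+|z|)$ need be considered. So $d$ is upper semicontinuous. Lemma 2.4 gives $\mathcal H(p+\xi,\xi)\ge\xi\cdot G(p)$, whence

$$0\le d(z)\le C(1+|z|)\,|\sigma-G(p)|. \tag{8}$$

## 3 A Theorem of Ljusternik Type

Fix $y_0\in L^2(\Omega)$ and $f\in\mathcal V^*$. Let $\mathcal A$ be the set of all $z=(\nabla y,\sigma)\in L^2(Q;Z)$ with

$$y\in W,\qquad y(0)=y_0,\qquad y_t-\operatorname{div}\sigma=f.$$

We call $y$ the *state* of $z$, and the states of $z_k,z_k'$ are denoted by $y_k,y_k'$.

For $z\in\mathcal A$, $v\in W$, $w=(\nabla v,\tau)\in L^2(Q;Z)$ and $\tilde f=v_t-\operatorname{div}\tau$ we have the energy identity

$$\tfrac12\|y(t)-v(t)\|^2+\int_0^t\!\!\int_\Omega q(z-w)=\tfrac12\|y_0-v(0)\|^2+\int_0^t\langle f-\tilde f,y-v\rangle. \tag{9}$$

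Taking $w=0$ and using (3), we obtain

$$\|z\|_2+\|y\|_W\le C(1+\|y_0\|+\|f\|_{\mathcal V^*})\qquad\text{if }\|\operatorname{dist}(z,Z_0)\|_2\le1. \tag{10}$$

A *test pair* on an open set $O\subseteq Q$ is a pair $(v,\tau)\in C_c^\infty(O;\mathbb R\times\mathbb R^n)$ with $v_t=\operatorname{div}\tau$. Adding $(\nabla v,\tau)$ maps $\mathcal A$ into itself.

**Lemma 3.1** *Let $\Gamma\subseteq Z$ be closed and nonempty, $O\subseteq Q$ open, $z\in L^2(O;Z)$ and $\delta>0$. There is a test pair on $O$ with $|v|\le\delta$ and*

$$\|\operatorname{dist}(z+(\nabla v,\tau),\Gamma)\|_{L^2(O)}\le\|\operatorname{dist}(z,\operatorname{lam}\Gamma)\|_{L^2(O)}+\delta.$$

**Proof.** Let $\Gamma^\sharp$ be the set of constants $z$ for which, whatever $O$ and $\delta$ are, the left side can be made at most $\delta$ with $|v|\le\delta$. This set is closed and contains $\Gamma$.

The lemma holds with $\Gamma^\sharp$ in place of $\operatorname{lam}\Gamma$. To see this, approximate $z$ by a function that is constant on the cells of a fine grid, replace its values by nearest points of $\Gamma^\sharp$, and add a test pair on each cell. It remains to show that $\Gamma^\sharp$ is lamination convex.

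Let $a_1,a_2\in\Gamma^\sharp$ with $a_1-a_2=(\xi,\zeta)$ and $\xi\cdot\zeta=0$, and let $a=\lambda a_1+(1-\lambda)a_2$ with $0<\lambda<1$. Let $\beta$ be smooth and periodic with mean zero, with periodic first and second primitives $\beta_1,\beta_2$. Let $\chi\in C_c^\infty(O)$. If $\xi\ne0$, put $\nu=\xi/|\xi|$ and

$$\Theta=j^{-2}\chi\,\beta_2(j\nu\cdot x)\,\xi,\qquad \omega=j^{-1}\chi\,\beta_1(j\nu\cdot x),$$

$$v=\operatorname{div}\Theta,\qquad\tau=\Theta_t+(\nu\cdot\nabla\omega)\zeta-(\zeta\cdot\nabla\omega)\nu.$$

This is a test pair with $v=O(1/j)$ and

$$(\nabla v,\tau)=\chi\,\beta(j\nu\cdot x)\,(\xi,\zeta)+O(1/j). \tag{11}$$

If $\xi=0$, take $\Theta=j^{-1}\chi\beta_1(jt)\zeta$, $v=\operatorname{div}\Theta$ and $\tau=\Theta_t$. Then (11) holds with $\beta(jt)$.

Choose $\chi$ close to $1$ and $\beta$ close to a step function with values $1-\lambda$ and $-\lambda$, both in $L^2$, and take $j$ large. Then $a+(\nabla v,\tau)$ is as close as we like in $L^2(O)$ to a function with values in $\{a_1,a_2\}$. The second paragraph now gives $a\in\Gamma^\sharp$. ◇

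We call $y$ a *subsolution* if there are a set $\Gamma\subseteq\Sigma^\circ$, closed in $Z$, and elements $z_k\in\mathcal A$ with

$$\|y_k-y\|_C\to0,\qquad\|\operatorname{dist}(z_k,\Gamma)\|_2\to0. \tag{12}$$

**Lemma 3.2** *Let $w:Q\to Z$ be measurable with finitely many values, and let $\eta>0$. For each value $a$ let $\gamma_a:\mathbb R^n\to\mathbb R$ be convex with*

$$\gamma_a(\xi)\le\mathcal H(p_a+\xi,\xi)-\xi\cdot\sigma_a\qquad\forall\,\xi.$$

*Then there is $z\in\mathcal A$ with values in $Z_0$ whose state $y$ is a subsolution and which satisfies*

$$q(z-w)\ge\gamma_w(\nabla y-p_w)-\eta\qquad\text{a.e. in }Q.$$

**Proof.** Fix a value $a$. For each $p$ there is a continuous selection $g$ of $\Sigma^\circ$ with

$$(p-p_a)\cdot(g(p)-\sigma_a)>\gamma_a(p-p_a)-\eta.$$

Indeed, take a selection of $\Sigma$ through a maximizer in (4) and mix it with a small amount of $g^*$. The inequality persists near $p$. A partition of unity gives one continuous selection $g_a$ of $\Sigma^\circ$ that satisfies it everywhere. By (2), $q(z-a)\ge\gamma_a(p_z-p_a)-\eta$ on $\operatorname{lam}g_a$.

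Let $M_a\subseteq\operatorname{lam}g_a$ be given by Lemma 2.1. The operator $y\mapsto-\operatorname{div}M_{w(x,t)}(\nabla y)$ from $\mathcal V$ to $\mathcal V^*$ is maximal monotone, everywhere defined and coercive. The operator $y\mapsto y_t$ on $\{y\in W\mid y(0)=y_0\}$ is maximal monotone. By Rockafellar's theorem their sum is maximal monotone, and being coercive it is surjective ([20], Chapter 32).

We obtain $z\in\mathcal A$ with $z\in M_w$ a.e. Lemma 3.1 with $\Gamma=\bigcup_a g_a$ shows that its state is a subsolution. ◇

**Theorem 3.3** *Every subsolution is a limit in $\|\cdot\|_C$ of elements of $S(y_0,f)$.*

**Proof.** Let $X$ be the closure of the set of subsolutions in $C(I;L^2(\Omega))$. By (10) it is bounded in $W$. The function $y\mapsto\|\nabla y\|_2$ is lower semicontinuous on $X$, so by Baire's theorem its points of continuity are dense. Let $y$ be such a point. Then $\nabla:X\to L^2(Q;\mathbb R^n)$ is continuous at $y$. We put $\hat z=(\nabla y,G(\nabla y))$ and show that $\hat z\in\mathcal A$.

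*Step 1.* Let $\epsilon>0$. Choose a subsolution $y^0$ such that

$$\|y'-y\|_C+\|\nabla y'-\nabla y\|_2<\epsilon^2 \tag{13}$$

for all $y'\in X$ in a neighborhood of $y^0$. Let $\Gamma$ and $z_k$ be as in (12) for $y^0$.

The set $\{z\in\Gamma\mid |p|\le1/\epsilon,\ |\sigma-G(p)|\ge\epsilon\}$ is compact and lies over $D$. By Theorem 2.5(b) it is contained in $\operatorname{lam}G_\theta$ for small $\theta$. We also require $|G_\theta(p)-G(p)|\le\epsilon$ for $|p|\le1/\epsilon$. Then

$$\Gamma_1=\{\,z\in\Gamma\cup G_\theta\mid |p|\ge1/\epsilon\ \text{ or }\ |\sigma-G(p)|\le\epsilon\,\}$$

is closed, $G_\theta\subseteq\Gamma_1\subseteq\Sigma^\circ$, and $\Gamma\subseteq\operatorname{lam}\Gamma_1$. By Lemma 3.1 we may change the $z_k$ so that (12) holds for $y^0$ with $\Gamma_1$. Choose $w_k:Q\to\Gamma_1$ with finitely many values and $\|z_k-w_k\|_2\to0$.

*Step 2.* For $a\in\Gamma_1$ and $s\ge0$ put

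$$\mu(a,s)=\min_{|\nu|=1}\big[\mathcal H(p_a+s\nu,\nu)-\nu\cdot\sigma_a\big],\qquad\gamma_a(\xi)=\int_0^{|\xi|}\mu(a,s)\,ds.$$

By Lemma 2.4, $\mu$ is nonnegative and nondecreasing in $s$. So Lemma 3.2 applies to $w_k$ with $\eta=1/k$ and yields $z_k'\in\mathcal A$.

By (10), $q(z_k'-z_k)-q(z_k'-w_k)\to0$ in $L^1(Q)$. Identity (9) for $z_k'$ and $z_k$ therefore gives

$$\|y_k'-y_k\|_C\to0,\qquad\int_Q\gamma_{w_k}(\nabla y_k'-p_{w_k})\to0.$$

In particular the subsolutions $y_k'$ satisfy (13) for large $k$.

The set $E=\{a\in\Gamma_1\mid |p_a|\le1/\epsilon,\ \operatorname{dist}(a,K)\ge\epsilon\}$ is compact, and it lies over $D$ by (5). By Theorem 2.5(c) and lower semicontinuity, $\mu(\cdot,\epsilon/2)$ has a positive lower bound on $E$. Hence the measure of the set where $w_k\in E$ and $|\nabla y_k'-p_{w_k}|\ge\epsilon$ tends to zero.

Together with (10) and (13) this shows the following for large $k$. Outside a set of measure at most $C\epsilon^2$, either $\operatorname{dist}(w_k,K)<\epsilon$, or

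$$|p_{w_k}-\nabla y|<2\epsilon\quad\text{and}\quad|\sigma_{w_k}-G(p_{w_k})|\le\epsilon.$$

We select one large $k$ for each $\epsilon=2^{-j}$ and rename. This gives $z_j\in\mathcal A$ and $w_j:Q\to Z_0$ with

$$\|y_j-y\|_C\to0,\qquad\|z_j-w_j\|_2\to0,\qquad\operatorname{dist}(w_j,K\cup\{\hat z\})\to0\ \text{ a.e.} \tag{14}$$

*Step 3.* Along a subsequence, $z_j$ and $w_j$ converge weakly to some $z=(\nabla y,\sigma)\in\mathcal A$. By (9), $\int_Qq(z_j-z)\to0$. Since $z$ and $\hat z$ have the same first component, it follows that $\int_Qq(w_j-\hat z)\to0$.

By (3), the negative part of $q(w_j-\hat z)$ has an integrable majorant. It tends to zero a.e. by (3) and (14), because $q(\cdot-\hat z)\ge0$ on $K\cup\{\hat z\}$. So $q(w_j-\hat z)\to0$ in $L^1(Q)$, and a.e. along a further subsequence.

At almost every point of $Q$ the sequence $w_j$ is now bounded, by (3). Its cluster points lie in $\{\hat z\}\cup K_1$, where

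$$K_1=\{\,a\in K\mid q(a-\hat z)=0\,\}.$$

By Mazur's lemma $z$ lies in the convex hull of the cluster points.

Suppose that $z\ne\hat z$ at such a point. Then $z=\lambda\hat z+(1-\lambda)z^*$ with $\lambda<1$ and $z^*\in\operatorname{co}K_1$. The point $z^*$ lies over $\nabla y$, so $q(z^*-\hat z)=0$. For each $b\in G$ the affine function $q(\cdot-b)-q(\cdot-\hat z)$ is nonnegative on $K_1$, hence at $z^*$. Thus $z^*\in K\subseteq G$, which forces $z^*=\hat z$, a contradiction. Therefore $\hat z=z\in\mathcal A$. ◇

**Theorem 3.4** (Ljusternik Estimate) *Assume (A0). Let $v\in W$ and $\tau\in L^2(Q;\mathbb R^n)$ be arbitrary, and put $\tilde f=v_t-\operatorname{div}\tau$. For all $y_0\in L^2(\Omega)$, $f\in\mathcal V^*$ and $\delta>0$ there is $y\in S(y_0,f)$ such that, for all $t\in I$,*

$$\tfrac12\|y(t)-v(t)\|^2\le\tfrac12\|y_0-v(0)\|^2+\int_0^t\langle f-\tilde f,y-v\rangle+\int_Qd(\nabla v,\tau)+\delta. \tag{15}$$

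**Proof.** Put $w=(\nabla v,\tau)$. Choose $w_k$ with finitely many values such that $|w_k|\le|w|$ and $w_k\to w$ a.e. By (8), upper semicontinuity and Fatou's lemma,

$$\limsup_k\int_Qd(w_k)\le\int_Qd(w).$$

Lemma 3.2 with the constant functions $\gamma_a=-d(a)$ gives $z_k\in\mathcal A$ with $q(z_k-w_k)\ge-d(w_k)-1/k$. By (9) and (10), the subsolution $y_k$ satisfies (15) with $\delta/2$ for large $k$.

By Theorem 3.3, $y_k$ is a limit of elements of $S(y_0,f)$ in $\|\cdot\|_C$, and by (10) also weakly in $\mathcal V$. The functionals $1_{(0,t)}(f-\tilde f)$, $t\in I$, form a compact subset of $\mathcal V^*$. Hence both sides of (15) converge uniformly in $t$. ◇

**Corollary 3.5** *Assume (A0) and let $v\in S(v_0,\tilde f)$.*

*(a) If $f-\tilde f\in L^2(Q)$, then $\operatorname{dist}_C(v,S(y_0,f))\le\|y_0-v_0\|+\|f-\tilde f\|_{1,2}$.*

*(b) If $f_j-\tilde f\to0$ weakly in $L^2(Q)$, then $\operatorname{dist}_C(v,S(v_0,f_j))\to0$.*

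**Proof.** Take $\tau=G(\nabla v)$ in (15), so that the defect vanishes. For (a) use the quadratic form of Gronwall's lemma. For (b) take $\delta=1/j$ and use (10) and the compactness of the embedding $W\subseteq L^2(Q)$. ◇

From now on we also assume (A1). Let

$$N(p)=\{\,\xi\mid\mathcal H(p,\xi)=\xi\cdot G(p)\,\}$$

be the normal cone of $\Sigma(p)$ at $G(p)$, and let $\Pi_p$ be the projection onto it. The map $N$ has a closed graph. Lemma 2.4 gives

$$\xi\in N(p)\quad\Longrightarrow\quad\xi\cdot G(p-s\xi)\le\xi\cdot G(p)\ \ \forall\,s\ge0\quad\Longrightarrow\quad DG(p)\xi\cdot\xi\ge0. \tag{16}$$

Let $\alpha(p)$ be the largest number in $[0,1]$ with $DG(p)\xi\cdot\xi\ge\alpha(p)|\xi|^2$ on $N(p)$. The function $\alpha$ is lower semicontinuous, so $P=\{\alpha>0\}$ is open.

We call $R\subseteq\mathbb R^n$ *regular* if it is the union of a compact subset of $P$ and a set

$$R_\kappa=\{\,p\mid|DG(p)\xi\cdot\xi|\ge\kappa|\xi|^2\ \ \forall\,\xi\,\},\qquad\kappa>0.$$

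Note that $R_\kappa$ allows both signs. On a regular set $\alpha$ has a positive lower bound.

**Lemma 3.6**

*(a) If $p_j\to p\in P$, $r_j\to r$ and $\epsilon_j\downarrow0$, then*

$$\limsup_j\ \epsilon_j^{-2}\,d(p_j,G(p_j)+\epsilon_jr_j)\le\frac{|\Pi_pr|^2}{4\alpha(p)}.$$

*(b) If $R$ is regular, there is $C$ with $d(z)\le C|z-\bar z|^2$ for all $z\in Z$ and all $\bar z\in G$ over $R$.*

**Proof.** (a) We may pass to a subsequence that realizes the upper limit and on which the defect is positive. Let the supremum in (7) be attained at $s_j\nu_j$, with $s_j>0$, $|\nu_j|=1$ and, without loss of generality, $\nu_j\to\nu$. The function

$$\Delta_j(s)=\mathcal H(p_j+s\nu_j,\nu_j)-\nu_j\cdot G(p_j)\qquad(s\ge0)$$

is nonnegative and nondecreasing, and the defect equals $s_j(\epsilon_j\nu_j\cdot r_j-\Delta_j(s_j))$. Hence $\Delta_j(0)\le\Delta_j(s_j)\to0$, and so $\nu\in N(p)$.

Let $0<\alpha'<\alpha(p)$. There is $s_0>0$ such that, for large $j$ and $0\le s\le s_0$,

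$$\Delta_j(s)\ge\nu_j\cdot(G(p_j+s\nu_j)-G(p_j))\ge\alpha's.$$

It follows that $s_j\le s_0$ for large $j$, and that the defect is at most $\epsilon_j^2(\nu_j\cdot r_j)_+^2/(4\alpha')$. Finally $\nu\cdot r\le|\Pi_pr|$.

(b) Write $\bar z=(\bar p,G(\bar p))$ and $z=(p,G(p)+r)$, so that $|r|\le C|z-\bar z|$. For each fixed $\rho>0$, estimate (8) settles the case $|z-\bar z|\ge\rho(1+|\bar p|)$. It remains to prove $d(z)\le C|r|^2$ in the other case, for some $\rho>0$.

For $\bar p$ in a compact subset of $P$ this follows from (a) by contradiction.

Let $\bar p\in R_\kappa$. By (A1) we have $|DG-DG(\bar p)|\le\kappa/2$ on the ball about $\bar p$ of radius $2s_0$, where $s_0=c(1+|\bar p|)$ and $c$ is independent of $\bar p$. For $|p-\bar p|\le s_0$, $0\le s\le s_0$ and $|\nu|=1$, Lemma 2.4 gives

$$\mathcal H(p+s\nu,\nu)\ge\max_\pm\ \nu\cdot G(p\pm s\nu)\ge\nu\cdot G(p)+\kappa s/2.$$

If $|r|\le\kappa s_0/2$, we obtain

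$$d(z)\le\sup_{s\ge0}\ s\big(|r|-\tfrac\kappa2\min\{s,s_0\}\big)\le|r|^2/(2\kappa).\qquad\diamond$$

Now let $\bar y\in S(y_0,\bar f)$ be any weak solution. We put

$$A=DG(\nabla\bar y),\qquad Lh=h_t-\operatorname{div}(A\nabla h).$$

Let $\mathcal T$ be the space of all $\tau\in L^2(Q;\mathbb R^n)$ that vanish outside $\{\nabla\bar y\in R\}$ for some regular $R$. On $\mathcal T$ we have the sublinear functional

$$\Psi(\tau)=\big\|\alpha(\nabla\bar y)^{-1/2}\,\Pi_{\nabla\bar y}\tau\big\|_2,$$

where the integrand is zero wherever $\tau=0$.

**Theorem 3.7** (Tangential Inclusion) *Assume (A0) and (A1), and let $\bar y\in S(y_0,\bar f)$. If $h\in W_0$, $k\in\mathcal V^*$ and $\tau\in\mathcal T$ satisfy $Lh=k+\operatorname{div}\tau$, then*

$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\operatorname{dist}_C\big(\bar y+\epsilon h,\ S(y_0,\bar f+\epsilon k)\big)\le\Psi(\tau).$$

*In particular, if $Lh=k$, there are $y_\epsilon\in S(y_0,\bar f+\epsilon k)$ with $\|y_\epsilon-\bar y-\epsilon h\|_C=o(\epsilon)$.*

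**Proof.** Put $v_\epsilon=\bar y+\epsilon h$ and $r_\epsilon=G(\nabla v_\epsilon)-G(\nabla\bar y)-\epsilon A\nabla h$. We use the bound on $D^2G$ where $2\epsilon|\nabla h|\le1+|\nabla\bar y|$ and the bound on $DG$ elsewhere. This gives

$$|r_\epsilon|\le\frac{C\epsilon^2|\nabla h|^2}{1+|\nabla\bar y|+\epsilon|\nabla h|}. \tag{17}$$

Fix $m$, let $\chi$ be the indicator function of $\{|\nabla h|\le m\}$, and set

$$\tau_\epsilon=G(\nabla v_\epsilon)+\epsilon\tau-(1-\chi)r_\epsilon.$$

Then $(v_\epsilon)_t-\operatorname{div}\tau_\epsilon=\bar f+\epsilon k-\operatorname{div}(\chi r_\epsilon)$. Theorem 3.4 gives $y_\epsilon\in S(y_0,\bar f+\epsilon k)$ such that $e_\epsilon=y_\epsilon-v_\epsilon$ satisfies

$$\tfrac12\|e_\epsilon(t)\|^2\le-\int_0^t\!\!\int_\Omega\chi r_\epsilon\cdot\nabla e_\epsilon+\int_Qd(\nabla v_\epsilon,\tau_\epsilon)+\epsilon^3. \tag{18}$$

We apply (8) and (17) where $\tau=0$, and Lemma 3.6(b) elsewhere. With $C$ independent of $m$, this yields

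$$d(\nabla v_\epsilon,\tau_\epsilon)\le C\epsilon^2(|\nabla h|^2+|\tau|^2).$$

By (10), $e_\epsilon$ is bounded in $\mathcal V$. So (18) gives $\|e_\epsilon\|_C\to0$, and hence $\nabla e_\epsilon\to0$ weakly in $L^2$. On the other hand, $\epsilon^{-2}\chi r_\epsilon$ converges strongly in $L^2$ to $\frac12\chi D^2G(\nabla\bar y)(\nabla h,\nabla h)$. The first integral in (18) is therefore $o(\epsilon^2)$, uniformly in $t$.

Where $\chi=1$ and $\tau=0$ the defect vanishes. Where $\chi=1$ and $\tau\ne0$ we use Lemma 3.6(a). Fatou's lemma now gives

$$\limsup_{\epsilon\downarrow0}\frac{\|e_\epsilon\|_C^2}{2\epsilon^2}\le\tfrac14\Psi(\tau)^2+C\int_{\{|\nabla h|>m\}}(|\nabla h|^2+|\tau|^2).$$

Letting $m\to\infty$ completes the proof. ◇

**Remark 3.8** The tangential inclusion does not follow from Gâteaux differentiability and surjectivity alone, although it is quoted in this form in [18], Theorem 2.8(b). Take $\beta\in C_c^\infty(0,2)$ with $\beta(1)=1$, and put

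$$g(x)=\big(x_2-x_1\beta(x_3/x_1^2),\ x_3-x_1^2\big),\qquad x\in\mathbb R^3,$$

omitting the term with $\beta$ when $x_1=0$. This map is continuous and everywhere Gâteaux differentiable, and $Dg(0)x=(x_2,x_3)$ is surjective. Its zero set is the curve $(s,s,s^2)$, to which the kernel direction $(1,0,0)$ is not tangent.

## 4 Optimal Control Problem

Let $U_0\subseteq\mathbb R^m$ be any nonempty set. Let $B,F:Q\times U_0\to\mathbb R$ be measurable in $(x,t)$ and continuous in the last variable. A *control* is a measurable function $u:Q\to U_0$ with $B(u)\in L^2(Q)$ and $F(u)\in L^1(Q)$.

Let $\Phi$ be locally Lipschitz on $L^2(Q)\times L^2(\Omega)$. We write $\Phi(y)$ for $\Phi(y,y(T))$. Clarke's derivative $\Phi^\circ(y,\cdot)$ is sublinear and continuous, and $\partial\Phi(y)$ is the set of its linear minorants [4].

**Problem (P):** Minimize

$$J(y,u)=\Phi(y)+\int_QF(u)$$

over all controls $u$ and all $y\in S(y_0,B(u))$.

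A feasible pair $(\bar y,\bar u)$ is *locally optimal* if, for some $\rho>0$, it minimizes $J$ among the feasible pairs with $\|y-\bar y\|_C<\rho$. We form $A$, $L$, $\mathcal T$ and $\Psi$ at $\bar y$.

**Theorem 4.1** (Necessary Conditions) *Assume (A0) and (A1), and let $(\bar y,\bar u)$ be locally optimal for (P). Then there are $(\psi,\psi_T)\in\partial\Phi(\bar y)$ and $\varphi\in L^\infty(I;L^2(\Omega))$ with the following properties.*

*(a) For all $h\in W_0$ with $Lh\in L^2(Q)$,*

$$\int_Q\varphi\,Lh=\int_Q\psi h+\int_\Omega\psi_Th(T). \tag{19}$$

*(b) Almost everywhere in $Q$,*

$$\varphi B(\bar u)+F(\bar u)=\min_{u\in U_0}\big[\varphi B(u)+F(u)\big]. \tag{20}$$

*(c) Let $O\subseteq Q$ be any open set on which $\nabla\bar y$ lies a.e. in a regular set. Then $\nabla\varphi\in L^2(O;\mathbb R^n)$ and*

$$-\varphi_t-\operatorname{div}(A^{\top}\nabla\varphi)=\psi\qquad\text{in }O \tag{21}$$

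*in the sense of distributions. Almost everywhere in $O$ the flux satisfies the maximum principle*

$$\nabla\varphi\cdot G(\nabla\bar y)=\max_{\sigma\in\Sigma(\nabla\bar y)}\nabla\varphi\cdot\sigma=\max_{s\ge0}\ \nabla\varphi\cdot G(\nabla\bar y-s\nabla\varphi). \tag{22}$$

*In particular $\nabla\varphi=0$ at almost every point of $O$ where $A$ is negative definite.*

*(d) If $O=Q$ is allowed in (c), then $\varphi\in W$ and $\varphi(T)=\psi_T$. This is the case if, for some $\kappa>0$,*

$$|A\xi\cdot\xi|\ge\kappa|\xi|^2\qquad\forall\,\xi,\ \text{ a.e. in }Q. \tag{23}$$

*Condition (23) holds whenever $L:W_0\to\mathcal V^*$ is surjective.*

**Proof.** Let $\mathcal D$ be the convex hull of the pairs $(B(u),\int_QF(u))$, where $u$ runs through the controls. Let $(\bar f,\bar r)$ be the pair belonging to $\bar u$. We first show that

$$(f,r)\in\mathcal D,\quad y\in S(y_0,f),\quad\|y-\bar y\|_C<\rho\qquad\Longrightarrow\qquad\Phi(y)+r\ge\Phi(\bar y)+\bar r. \tag{24}$$

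Let $(f,r)$ be the combination of controls $u_i$ with weights $\lambda_i$. Choose partitions $(E_i^j)_i$ of $Q$ with $1_{E_i^j}\to\lambda_i$ weakly$^*$ as $j\to\infty$, and put $u^j=u_i$ on $E_i^j$. Then $B(u^j)\to f$ weakly in $L^2(Q)$ and $\int_QF(u^j)\to r$. Corollary 3.5(b) supplies $y^j\in S(y_0,B(u^j))$ with $\|y^j-y\|_C\to0$. Local optimality gives (24).

Now let $(f,r)\in\mathcal D$, $h\in W_0$, $k\in L^2(Q)$ and $\tau\in\mathcal T$ satisfy

$$Lh=f-\bar f+k+\operatorname{div}\tau. \tag{25}$$

By Theorem 3.7 and Corollary 3.5(a) there are $y_\epsilon\in S(y_0,\bar f+\epsilon(f-\bar f))$ with

$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\|y_\epsilon-\bar y-\epsilon h\|_C\le\|k\|_{1,2}+\Psi(\tau).$$

Let $\Lambda$ be a Lipschitz constant of $\Phi$ near $\bar y$ with respect to $\|\cdot\|_C$. We apply (24) to $y_\epsilon$ and the pair $(1-\epsilon)(\bar f,\bar r)+\epsilon(f,r)$. Dividing by $\epsilon$ and passing to the limit, we get

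$$\Phi^\circ(\bar y,(h,h(T)))+\Lambda\|k\|_{1,2}+\Lambda\Psi(\tau)+(r-\bar r)\ge0.$$

The left side is a sublinear function of

$$\big((h,h(T)),\,k,\,\tau,\,r-\bar r\big)\in\big(L^2(Q)\times L^2(\Omega)\big)\times L^2(Q)\times\mathcal T\times\mathbb R,$$

and the elements arising from (25) form a convex set. By the Mazur-Orlicz theorem [17], a sublinear function that is nonnegative on a convex set has a linear minorant that is nonnegative on the same set.

We represent the components of this minorant. This gives $(\psi,\psi_T)\in\partial\Phi(\bar y)$, a function $\varphi\in L^\infty(I;L^2(\Omega))$, and a vector field $\Xi$ that is square integrable on $\{\nabla\bar y\in R\}$ for every regular $R$. They satisfy $\int_Q\Xi\cdot\tau\le\Lambda\Psi(\tau)$ on $\mathcal T$, and

$$\int_Q\psi h+\int_\Omega\psi_Th(T)-\int_Q\varphi k+\int_Q\Xi\cdot\tau+r-\bar r\ge0 \tag{26}$$

whenever (25) holds. For $(f,r)=(\bar f,\bar r)$ we have equality in (26), since then (25) defines a linear space.

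Let $\tau=\Xi-\Pi_{\nabla\bar y}\Xi$ on $\{\nabla\bar y\in R\}$ and $\tau=0$ elsewhere. Then $\Psi(\tau)=0$ and $\Xi\cdot\tau=|\tau|^2$. Hence

$$\Xi\in N(\nabla\bar y)\qquad\text{a.e. on }\{\nabla\bar y\in R\}. \tag{27}$$

(a) Take $(f,r)=(\bar f,\bar r)$, $\tau=0$ and $k=Lh$.

(b) Take $h=0$, $\tau=0$ and $k=\bar f-f$. This gives

$$\int_Q\varphi\,(B(u)-B(\bar u))+F(u)-F(\bar u)\ge0$$

for every control $u$. Let $u$ differ from $\bar u$ only on a measurable set, where it takes a constant value for which $B$ and $F$ are bounded on that set. Varying the set, and the value through a countable dense subset of $U_0$, we obtain (20).

(c) From now on $(f,r)=(\bar f,\bar r)$. Taking $h=0$, $\tau\in C_c^\infty(O;\mathbb R^n)$ and $k=-\operatorname{div}\tau$ shows that $\nabla\varphi=\Xi$ in $O$. Taking $h\in C_c^\infty(O)$, $k=h_t$ and $\tau=-A\nabla h$ gives (21). The remaining assertions follow from (27) and (16).

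(d) Here $\mathcal T=L^2(Q;\mathbb R^n)$. Every $k\in L^2(Q)$ can be written as $k=-\operatorname{div}\tau$ with $\|\tau\|_2=\|k\|_{\mathcal V^*}$. With $h=0$ we get $|\int_Q\varphi k|\le\|\Xi\|_2\|k\|_{\mathcal V^*}$. Thus $\varphi\in\mathcal V$, and $\varphi\in W$ by (21).

For $h\in W_0$ write $Lh=\operatorname{div}\tau$. Then (26) gives

$$\langle Lh,\varphi\rangle=\int_Q\psi h+\int_\Omega\psi_Th(T),$$

and integration by parts yields $\varphi(T)=\psi_T$. Condition (23) says that $\nabla\bar y\in R_\kappa$ a.e., so it allows $O=Q$.

Finally let $L$ be surjective. By the open mapping theorem, $Lh=k$ has a solution with $\|\nabla h\|_2\le C\|k\|_{\mathcal V^*}$. For $v,\tau$ in $C_c^\infty(Q)$ with $v_t=-\operatorname{div}\tau$ we have $\langle Lh,v\rangle=\int_Q\nabla h\cdot(A^\top\nabla v-\tau)$. Therefore

$$\|\nabla v\|_2\le C\|A^\top\nabla v-\tau\|_2.$$

We insert the pairs (11) with time reversed, where $|\xi|=1$ and $\zeta\perp\xi$, and let $j\to\infty$. This gives

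$$\int_Q\chi^2\le C^2\int_Q\chi^2\,|A^\top\xi-\zeta|^2\qquad\forall\,\chi\in C_c^\infty(Q).$$

So $|A^\top\xi-\zeta|\ge1/C$ a.e., first for a countable dense set of pairs $(\xi,\zeta)$ and then for all of them. Minimizing over $\zeta$ gives (23). ◇

The solvability hypothesis (A2') of [18] is thus a special case of (d). It leads to the usual adjoint state in $W$, but it is not needed for the existence of the multiplier. In the following example it fails at a global minimizer.

**Example 4.2** Let $\Omega=(-3,3)$ and $G(p)=p-\vartheta(p)$, where $\vartheta$ is smooth and odd, $|\vartheta|\le2$, $\vartheta=0$ near $0$, and $\vartheta=2$ on $[1,\infty)$. Let $\varphi(x)$ be smooth and even, equal to $1$ on $[-1,1]$ and nonincreasing on $[1,3]$, with $\varphi(3)=0$. Put $U_0=\mathbb R$, $y_0=(x^2-9)/2$ and

$$B=u-G'(x),\qquad F=\tfrac12u^2-\varphi u,\qquad\Phi(y)=\int_\Omega\varphi\,y(T)-\int_Q\varphi''y.$$

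The pair $\bar y=y_0$, $\bar u=0$ is feasible. Testing the state equation with $\varphi$ gives, for every feasible pair,

$$J(y,u)-J(\bar y,0)=\tfrac12\|u\|_2^2+\int_Q\varphi'(x)\big(\vartheta(y_x)-\vartheta(x)\big)\ge0.$$

So $(\bar y,0)$ is optimal. The coefficient $A=G'(x)$ is continuous and changes sign, so $L$ is not surjective, by Theorem 4.1(d). The multiplier is the nonzero function $\varphi$. It is constant where the equation is backward parabolic, as (22) requires.

**Example 4.3** (a) Condition (22) is a real restriction even when the linearized equation is the heat equation. For the flux of Example 4.2 and small $|p|$ we have $G'(p)=1$ and $G(1)<G(p)<G(-1)$. By (16), $N(p)=\{0\}$. A pair with uniformly small $|\bar y_x|$ can therefore be locally optimal only if $\varphi=0$, and hence only if $0\in\partial\Phi(\bar y)$. The adjoint equation and (20) involve only the values of $G$ near $\bar y_x$ and cannot detect this.

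(b) Coercivity cannot be dropped. Let $G(p)=-p$, $\Omega=(0,\pi)$, $y_0=0$, $U_0=\{0\}$ and $B=F=0$. The only feasible state is $\bar y=0$, so it is optimal for $\Phi(y)=\int_\Omega\psi_Ty(T)$ with $\psi_T=\sum_jj^{-1}\sin jx$. Equation (19) would force the sine coefficients of $\varphi(t)$ to be $j^{-1}e^{j^2(T-t)}$. This is impossible.

**Remark 4.4** (Restrictions) Unlike [18], we require coercivity and (A1), the flux does not depend on $y$, and the cost has no terms that couple state and control. As in [18], the existence of an optimal pair is assumed. State constraints are not treated. Tangency is proved in $\|\cdot\|_C$ and not in the norm of $W$, so costs depending on $\nabla y$ are excluded.

Outside the open sets of Theorem 4.1(c) we assert only the transposed equation (19). It implies (21) in the sense of distributions on every open set where $A$ is Lipschitz in $x$. For rough degenerate $A$, however, its class of test functions may be small.

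**Remark 4.5** We close with the nearest earlier work and the origin of the methods.

(a) *Casas/Fernández/Yong* [2] derive optimality conditions for well-posed quasilinear parabolic equations, using the differentiability of the control-to-state map and regularization. Under (A0) there is in general no such map.

(b) The control of ill-posed equations goes back to *Lions* [13]. It was continued by *Bonnans/Casas* [1], *Casas/Kavian/Puel* [3] and recently *Vexler* [19]. In [1], [3] and [19] monotonicity fails in a term of lower order, and normal multipliers are obtained under additional assumptions on the controls. An example in [19] shows that normality can otherwise fail. We know of no earlier proof of a multiplier rule for weak solutions when a nonlinear principal part is not monotone in the gradient.

(c) Weak solutions of forward-backward equations were constructed by *Höllig* [9] and *Zhang* [21] in one dimension, and by *Kim/Yan* [10] for radial fluxes. *Guo/Kim/Yan* [8] treat more general fluxes under a structural condition and for special data. The device of first solving a monotone problem inside a hull of $G$ comes from [21] and [10]. *Liao/Bao/Yan* [12] bound the weak limits of approximate solutions by means of the set called $K$ here. These papers do not give an estimate near an arbitrary weak solution, which is what a multiplier rule requires.

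(d) Lemma 3.1 is a standard tool of convex integration (compare [8]). Theorem 2.5(b) provides an in-approximation in the sense of Gromov and *Müller/Šverák* [16]. The use of Baire's theorem follows *Dacorogna/Marcellini* [5] and *Kirchheim* [11].

(e) Lemma 2.4 says that $-\Sigma$ is one-sided Lipschitz with constant zero in the sense of *Donchev/Farkhi* [6]. They prove an estimate of Filippov type, analogous to Corollary 3.5(a), for ordinary differential inclusions. For monotone $G$, the function $d+q$ is that of *Fitzpatrick* [7]. Weierstrass conditions obtained from layered variations are familiar from problems with controls in the coefficients, see *Lurie* [14]. In (22) the layers are produced by the state equation itself.
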